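# Social Influence Estimation in Near-Linear Time: One Relative-Error Oracle for Nodes, Seed Sets and Spectra

Claude

*Autonomous unpublished manuscript*

The influence of a seed set in a social network is the expected number of nodes that it activates. A seed set of approximately maximum influence can now be *found* in near-linear time. Yet the known methods for *measuring* influence with small relative error take quadratic time in the worst case, even to report the influence of every single node of a sparse network.

In this paper, we give LION, an influence oracle for the Independent Cascade (IC) and Linear Threshold (LT) models. On a network with $n$ nodes, $m$ edges and total edge weight $W\le m$, it is built with $\tilde O(m+(n+W)\epsilon^{-2})$ real-arithmetic operations and occupies $\tilde O(n\epsilon^{-2})$ words. For any seed set $S$ chosen independently of the oracle's randomness, it returns the influence of $S$ within a factor $1\pm\epsilon$, with high probability, in time $\tilde O(|S|\epsilon^{-2})$. Hence the influences of all nodes, and of all prefixes of a given seed order, can be estimated in near-linear time. In the IC model the size is optimal up to logarithmic factors for $n^{-1/2}\le\epsilon\le1/128$. The same algorithm estimates directed two-terminal reliability in near-linear time whenever the reliability is at least inverse polynomial.

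Additional Key Words and Phrases: Influence Estimation, Influence Spectrum, Influence Oracles, Rare-Event Simulation

## 1. INTRODUCTION

Kempe et al. [2003] posed the Influence Maximization (InfMax) problem: choose $k$ seed nodes that activate as many nodes as possible in expectation. Its objective is #P-hard to evaluate in both the IC and LT models [Chen et al. 2010a; 2010b]. The field therefore has two basic algorithmic tasks, selecting seeds and estimating their influence. For the first task, a $(1-1/e-\epsilon)$-approximation is now available in near-linear time for every budget [Seddighin 2026; Zhang 2026].

The second task is central to the *Influence Spectrum* of Nguyen et al. [2017a]. They argue that a planner needs the whole curve of influence against budget in order to judge cost-effectiveness. Their algorithm EIVA estimates the influence of every prefix of a given node order with relative error $\epsilon$, and they state a near-linear time bound for it. That bound holds when the order starts with a highly influential prefix, as the orders from their optimizer LISA do. It fails for general orders (Subsection 2.2). A planner who cannot recruit the most influential users needs the general case.

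We ask for more than one curve: *can a network be preprocessed in near-linear time so that the influence of any given seed set can be read off with small relative error?* The existing approaches face the following obstacles.

— Forward simulation repeats its work for each query. With a stopping rule it activates $\Omega(n\epsilon^{-2})$ nodes per query, so the $n$ singletons already cost quadratic time.

— Reverse Influence Sampling (RIS) shares its samples among queries. However, a weak seed appears in only about one sample out of $n$, and each sample can contain $\Omega(n)$ nodes.

— Reachability sketches summarize a given collection of sample graphs. A node can owe half of its influence to an event of probability $1/n$, so the collection may need $\Omega(n)$ graphs.

We answer the question with LION (Leveled Influence Oracle for Networks). It replaces the RIS sample by a random tree of reverse searches. Every node, weak or strong, appears in the tree at most four times in expectation, and one tree estimates the influence of any nonempty seed set without bias and with relative variance $O(\log^2 n)$.

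Throughout, $\delta$ is the failure probability and $\tilde O$ hides powers of $\log(n/\delta)$. Our contributions are the following.

— For the IC and LT models, we build an oracle of size $\tilde O(n\epsilon^{-2})$ in time $\tilde O(m+(n+W)\epsilon^{-2})$. It answers each fixed query $S$ with relative error $\epsilon$ in time $\tilde O(|S|\epsilon^{-2})$ (Theorems 4.3 and 4.4). In the LT model $W\le n$.

— In the same total time we estimate the influences of all nodes and the whole spectrum of any given order (Corollary 4.5).

— We prove that a cascade reaches some node $L$ times as influential as its own seed set with probability $O((\log n)/L)$ (Lemma 3.3). A union bound gives only $O(n/L)$. This saving is what makes the algorithm near-linear.

— For the IC model and $\epsilon\le1/128$, we show that an oracle with $\delta\le n^{-2}$ needs $\Omega(n\min\{\epsilon^{-2},n\})$ bits, and that being correct on all $2^n$ sets at once needs $\Omega(n^2)$ bits (Proposition 4.6).

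— We estimate the reliabilities from all nodes to a given terminal in time $\tilde O(m+(n+W)\epsilon^{-2})$, with relative error $\epsilon$ for those above a given inverse-polynomial threshold (Corollary 4.7).

**Related works.** RIS is due to Borgs et al. [2014] and was developed by Tang et al. [2014; 2015]. Maximization only needs an error that is small compared with the *optimum*. These algorithms, and those of Seddighin [2026] and Zhang [2026], therefore need not measure weak seed sets accurately.

Estimators for one seed set based on forward simulation appear in [Lucier et al. 2015; Nguyen et al. 2017b]. EIVA combines RIS with the stopping rule of Dagum et al. [2000], and Nguyen et al. [2017c] reduce the variance of RIS by importance sampling. Cohen et al. [2014] construct influence oracles with the same size and query time as ours, up to logarithmic factors. Their construction processes a supplied collection of sample graphs, and their guarantee refers to the average over that collection. Sadeh et al. [2020] and Spaeh et al. [2026] bound the number of sample graphs in terms of the number of diffusion steps, with errors that involve the best seeds. To our knowledge, no subquadratic worst-case bound has been published for estimating the influence of all nodes with relative error.

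Restarting a simulation as it approaches a rare event is the classical splitting method [Kahn and Harris 1951]. Our sampler follows its RESTART form [Villén-Altamirano and Villén-Altamirano 1991], in which extra trials are cut off and one trial continues.

The closest algorithm is that of Feng et al. [2026]. It approximates directed two-terminal reliability, however small, in time $\tilde O(m+n(n+W)\epsilon^{-2})$. It too restarts explorations from saved sets of discovered nodes, postpones some nodes, and finds layers of nodes by pilot runs. We claim no novelty for these devices. Our contribution is a sampler and an analysis that replace the leading factor $n$ by logarithms at the probabilities relevant to influence, that serve arbitrary seed sets from one sketch, and that cover the LT model.

Lemma 3.3 is a relative of an inequality conjectured by Kozma and Nitzan [2024] for undirected percolation, which has since been proved (see [Gouéré 2026; Blanc-Renaudie 2026]). We need directed graphs with dependent incoming edges, and can afford a logarithmic loss. Our proof combines resampling outside an explored cluster, a standard percolation argument (see, e.g., [Gladkov 2024]), with the isolation technique of Valiant and Vazirani [1986].

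Section 2 defines the problem. Section 3 presents and analyzes the sampler. Section 4 builds the oracle from it, and Section 5 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1. Problem Definition

A network is a directed graph $\mathcal G=(V,E,w)$ without loops or parallel edges. It has $n\ge2$ nodes, $m$ edges and weights $w(u,v)\in[0,1]$. We put $w(u,v)=0$ for non-edges and $W=\sum_{(u,v)\in E}w(u,v)$.

**Diffusion models.** We use the live-edge description of Kempe et al. [2003]. Each node $v$ independently draws a set $T_v$ of in-neighbors, with $\Pr[u\in T_v]=w(u,v)$.

— In the IC model, the in-neighbors are included independently.

— In the LT model, $\sum_u w(u,v)\le1$ and $T_v$ has at most one element.

The edge $(u,v)$ is *live* if $u\in T_v$, and $T=(T_v)_v$ is a *sample graph*. We write $S\leadsto A$ if a live path, possibly of length zero, leads from a node of $S$ to a node of $A$.

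We allow benefits $b(v)\ge0$ with total $B>0$. The *influence* of $S\subseteq V$ is
$$\mathbb I(S)=\sum_{v\in V}b(v)\Pr[S\leadsto v].$$
The standard case is that of *unit benefits*, $b\equiv1$.

*Definition 2.1 (Influence Oracle).* An $(\epsilon,\delta)$-oracle is a random data structure whose answers satisfy $\Pr[|\hat{\mathbb I}(S)-\mathbb I(S)|\le\epsilon\,\mathbb I(S)]\ge1-\delta$ for each fixed $S\subseteq V$.

*Definition 2.2 (Spectrum of an Order).* The spectrum of an order $v_1,\dots,v_n$ of $V$ is the sequence $\mathbb I(S^{(1)}),\dots,\mathbb I(S^{(n)})$, where $S^{(k)}=\{v_1,\dots,v_k\}$.

**The root.** Add a node $r$ with no outgoing edges, and let $V^+=V\cup\{r\}$. Independently of the other nodes, $r$ draws $T_r=\{v\}$ with probability $w(v,r)=b(v)/B$. Define $\mu(S)=\Pr[S\leadsto r]$. Then $\mu(r)=1$ and
$$\mu(S)=\mathbb I(S)/B\qquad(S\subseteq V).$$
Let $R$ be the set of nodes that reach $r$. The set $R\setminus\{r\}$ is the usual RIS sample, or *hyperedge*.

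**Model of computation.** Arithmetic on reals, logarithms, rounding and uniform random draws have unit cost. We assume $0<\epsilon<1$ and $0<\delta\le1/2$.

### 2.2. Estimation through existing approaches

Take a path $x_1\to x_2\to\dots\to x_{n-1}$ with weights $1$, and one more node $u$ with $w(u,x_1)=1/n$. Use unit benefits. This network is valid in both models, and $\mathbb I(u)=2-1/n$.

A hyperedge contains $u$ with probability less than $2/n$, and its expected size is at least $(n-1)/2$. Suppose that EIVA is asked for the spectrum of an order that starts with $u$. It samples until $u$ has appeared at least $\epsilon^{-2}$ times. By Wald's identity, its expected work is $\Omega(n^2\epsilon^{-2})$, although $m=n-1$.

The time bound in [Nguyen et al. 2017a, Lemma 3.2] therefore needs an assumption. It is enough that the shortest requested prefix has a constant fraction of the influence of the best single node.

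Averaging over sample graphs fails on the same network. Among $o(n)$ of them, the edge $(u,x_1)$ is unlikely ever to be live, and then the estimate of $\mathbb I(u)$ is $1$.

The remedy suggested by this example is to traverse the path only a few times and to retry its first edge about $n$ times. The next section does this in an arbitrary network, where a search may pass between strong and weak nodes many times.

## 3. LOW-VARIANCE ESTIMATION BY SPLITTING REVERSE SEARCHES

A *level function of depth $j$* is a map $\lambda:V^+\to\{0,\dots,j\}$ with $\lambda(r)=0$. It is *valid* if
$$\mu(v)\le4\cdot2^{-\lambda(v)}\quad\text{for all }v,\tag{1}$$
$$\mu(v)\ge2^{-\lambda(v)}\quad\text{whenever }\lambda(v)<j.\tag{2}$$
Thus weaker nodes have higher levels. In this section $\lambda$ is given. Section 4 shows how to compute it.

Table I: Table of Notations

| Notation | Description |
|---|---|
| $W$, $B$ | Total edge weight, total benefit |
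| $\mu(S)$ | Normalized influence $\Pr[S\leadsto r]$ |
| $\lambda$, $j$ | A level function and its depth |
| $L_i$ | $\{v\in V^+:\lambda(v)\ge i\}$ |
| $H_i$ | $\{v\in V^+:\lambda(v)\le i\}$ |
| $J$ | The final depth, an integer with $J\ge\max\{j,\log_2n\}$ |
| $\kappa$ | $6(1+\lceil\log_2(n+1)\rceil)$ |

Algorithm 1 is a reverse search that always finishes the higher levels before it takes another step at a lower level. Each excursion into higher levels is performed twice. The first performance, the *trial*, is recorded and then undone. The search continues from the second.

The output is a tree whose vertices, called *visits*, are labeled by nodes. A node is *marked* while it labels a visit on the stack. Popping a visit does not remove it from the tree.

**ALGORITHM 1: Split-RIS**

```
Input:  a network and a level function λ of depth j
Output: a rooted tree of visits

1   Start with an empty stack; Visit(r); Explore(r, 0); return the tree

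    Visit(y):
2     Create a visit labeled y, as a child of the top of the stack (if any),
      and push it

    Explore(x, i):
3     if i = j+1 then return a fresh independent draw of T_x, as a list
4     F ← Twice(x, i+1)
5     while F contains an unmarked node of level i do
6         Let y be the first such node; Visit(y)
7         Append Twice(y, i+1) to F
8     return F

    Twice(x, i):
9     if i ≤ j then run Explore(x, i), discard the list that it returns,
      and pop all visits that it left on the stack            // trial call
10    return Explore(x, i)                                    // kept call
```

Each loop has at most $n$ iterations, so the algorithm terminates. In every call Explore$(x,i)$, the node $x$ is marked and $\lambda(x)\le i$. When a visit is created, its proper ancestors are exactly the visits on the stack.

For $S\subseteq V$, call a visit *$S$-first* if its label is in $S$ and no proper ancestor has a label in $S$. The tree's estimate of $\mu(S)$ is
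$$Y(S)=\sum_{S\text{-first visits }a}2^{-\lambda(\mathrm{label}(a))}.\tag{3}$$

We first check that the algorithm without its trials is an ordinary reverse search. For $x\in M\subseteq V^+$ and a sample graph $T$, let $C_i(x,M)$ be the set of nodes of $L_i\setminus M$ that have a live path to $x$ whose nodes other than $x$ all lie in $L_i\setminus M$.

**LEMMA 3.1.** *Suppose that Explore$(x,i)$ is called when the marked set is $M$. Outside the trials nested in it, the call draws each $T_v$ at most once, and only for $v=x$ or $v\notin M$. If these draws are read from a sample graph $T$, then the nodes that the call leaves newly marked are exactly $C_i(x,M)$.*

PROOF. Trials change neither the marked set nor any list outside them, so we may delete them. The remaining call has three properties.

(a) It draws $T_x$, and $T_y$ for each newly marked $y$, once each, and it returns their concatenation.

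(b) It marks only nodes of $L_i\setminus M$ that occur in a set drawn earlier in the call.

(c) When it ends, every node of $L_i$ in these sets is marked.

These follow by downward induction on $i$. They are immediate for $i=j+1$, since $L_{j+1}=\emptyset$. For $i\le j$, the inner calls handle the levels above $i$, and the loop handles level $i$.

By (a) and (b), every newly marked node lies in $C_i(x,M)$. By (a), (c) and induction along a live path, every node of $C_i(x,M)$ becomes marked. □

### 3.1. Cascades Rarely Reach Much Stronger Nodes

Low-level nodes are visited in few searches, so their visits carry large weights. To bound the variance of $Y(S)$, we must show that such a visit is unlikely to lead back to a weak set $S$. This comes down to bounding the probability that $S$ reaches *any* low-level node.

Fix $S\subseteq V$, and let $X\subseteq V^+$ be the set of nodes reachable from $S$.

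**LEMMA 3.2.** *For every $D\subseteq V^+$,*
$$\mu(S)\ \ge\ \sum_{z\in D}\Pr[X\cap D=\{z\}]\,\mu(z).$$

PROOF. Let $T$ and $T'$ be independent sample graphs, and let $R$ be the set of nodes that reach $r$ in $T$. Define $T''_v=T_v$ for $v\in R$, and $T''_v=T'_v$ for $v\notin R$.

We claim that $T''$ is distributed as a sample graph. Whether $R$ equals a given set $U$ depends only on $(T_v)_{v\in U}$. In particular, $R$ is also the set of nodes that reach $r$ in $T''$. Now fix an outcome $\tau$, and let $U$ be the set of nodes that reach $r$ in $\tau$. Then $T''=\tau$ exactly when $T$ agrees with $\tau$ on $U$ and $T'$ agrees with $\tau$ outside $U$. This has probability $\prod_v\Pr[T_v=\tau_v]$, which proves the claim.

Let $X'$ and $X''$ be the sets reachable from $S$ in $T'$ and $T''$. In $T''$ no live edge enters $R$ from outside, because $T_v\subseteq R$ for $v\in R$. If $S\cap R=\emptyset$, then the live paths of $T''$ that start in $S$ avoid $R$, and so they are live in $T'$. In that case $X''\subseteq X'\setminus R$. Therefore
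$$\Pr[X'\cap D\ne\emptyset]=\Pr[X''\cap D\ne\emptyset]\le\mu(S)+\Pr[(X'\cap D)\setminus R\ne\emptyset].$$
Rearranging, and using the independence of $X'$ and $R$, we get
$$\mu(S)\ge\Pr[\emptyset\ne X'\cap D\subseteq R]\ge\sum_{z\in D}\Pr[X'\cap D=\{z\}]\Pr[z\in R].\qquad\square$$

**LEMMA 3.3 (MAXIMAL INEQUALITY).** *Let $s>0$ and $A\subseteq V^+$, with $\mu(z)\ge s$ for all $z\in A$. Then*
$$\Pr[S\leadsto A]\le\kappa\,\mu(S)/s .$$

PROOF. For $i=0,\dots,\lceil\log_2(n+1)\rceil$, let $D_i$ contain each node of $A$ independently with probability $2^{-i}$, independently of the sample graph. Applying Lemma 3.2 to each outcome of $D_i$ gives
$$\Pr[|X\cap D_i|=1]\le\mu(S)/s.$$

Now condition on $X$, and suppose that $N=|X\cap A|\ge1$. Take $i=\lceil\log_2N\rceil$. If $N=1$, then $|X\cap D_i|=1$ with certainty. If $N\ge2$, this event has probability
$$N2^{-i}(1-2^{-i})^{N-1}\ge\tfrac12(1-1/N)^{N-1}\ge\tfrac1{2e}\ge\tfrac16 .$$
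Hence $\frac16\Pr[N\ge1]\le\sum_i\Pr[|X\cap D_i|=1]$. The sum has $\kappa/6$ terms, each at most $\mu(S)/s$. □

### 3.2. Number of Samples (Trees)

Keep $S$ fixed, and put $\phi_i=\Pr[S\leadsto H_i]$. Define
$$q_i(x,M)=\begin{cases}\Pr[C_i(x,M)\cap S\ne\emptyset]&\text{if }M\cap S=\emptyset,\\0&\text{otherwise.}\end{cases}$$
The *score* of a call Explore$(x,i)$ is the sum of $2^{\,i-\lambda(\mathrm{label}(a))}$ over the $S$-first visits $a$ created during the call, trials included. Set
$$\alpha_j=1,\qquad \alpha_i=\tfrac12\alpha_{i+1}+3\phi_i\quad(0\le i<j).\tag{4}$$

**LEMMA 3.4.** *Let $\lambda(x)\le i\le j$. The score $Z$ of a call Explore$(x,i)$ that starts with marked set $M\ni x$ satisfies*
$$\mathbb E[Z]=q_i(x,M),\qquad\mathbb E[Z^2]\le\alpha_i\,q_i(x,M).$$

PROOF. If $M\cap S\ne\emptyset$, then $Z=0$. So assume $M\cap S=\emptyset$, and write $q=q_i(x,M)$. We use downward induction on $i$.

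For $i=j$ the call contains no trials, and $Z$ is the indicator that it marks a node of $S$. Lemma 3.1 gives $\mathbb E[Z]=\mathbb E[Z^2]=q$.

Let $i<j$, and divide the call into rounds. Round $0$ is line 4, and we put $y_0=x$. Round $t\ge1$ is the $t$-th iteration of the loop, which visits a node $y_t$. Pad with empty rounds up to $t=n$. Every $y_t$ lies in $H_i$. We use the following notation.

— $\mathcal F_t$ is the history before round $t$. It determines whether the round is empty and, if it is not, the node $y_t$.

— $Z_t$ is the contribution of round $t$ to $Z$.

— $I_t$ indicates that no node of $S$ is marked at the start of round $t$, but one is marked at its end.

— $p_t=\mathbb E[I_t\mid\mathcal F_t]$.

By Lemma 3.1, $\sum_tI_t$ is an indicator with mean $q$. Hence $\sum_t\mathbb E[p_t]=q$.

*One round.* We claim that
$$\mathbb E[Z_t\mid\mathcal F_t]=p_t,\qquad\mathbb E[Z_t^2\mid\mathcal F_t]\le(\tfrac12\alpha_{i+1}+\phi_i)\,p_t.\tag{5}$$
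If the round is empty, or a node of $S$ is already marked, then $Z_t=I_t=0$. Otherwise, if $y_t\in S$, then $Z_t=I_t=1$. In this case $S$ meets $H_i$, so $\phi_i=1$ and (5) holds.

In the remaining case, $Z_t=(Z'+Z'')/2$, where $Z'$ and $Z''$ are the scores of the trial call and the kept call Explore$(y_t,i+1)$. Both start from the same marked set $M_t$ and use independent draws. They are therefore independent and identically distributed given $\mathcal F_t$. Lemma 3.1, applied to the kept call, gives
$$p_t=q_{i+1}(y_t,M_t)\le\Pr[S\leadsto H_i]=\phi_i .$$
By induction, $Z_t$ has conditional mean $p_t$ and conditional second moment at most $\frac12\alpha_{i+1}p_t+\frac12p_t^2$. This proves (5). Summing over $t$ gives $\mathbb E[Z]=q$.

*Later rounds.* Condition on $\mathcal F_{t+1}$. Outside trials, the rounds after $t$ draw $T_v$ only for nodes $v$ that are not yet marked, and at most once for each. We may therefore read these draws from one fresh sample graph. If $I_{t'}=1$ for some $t'>t$, then by Lemma 3.1 this sample graph has a live path from $S$ to $y_{t'}\in H_i$. At most one $I_{t'}$ equals $1$. With (5) and the tower property, this gives
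$$\mathbb E\Big[\sum_{t'>t}Z_{t'}\,\Big|\,\mathcal F_{t+1}\Big]=\mathbb E\Big[\sum_{t'>t}I_{t'}\,\Big|\,\mathcal F_{t+1}\Big]\le\phi_i.\tag{6}$$

The variable $Z_t$ is nonnegative and is determined by $\mathcal F_{t+1}$. So (5) and (6) yield
$$\mathbb E[Z^2]=\sum_t\mathbb E[Z_t^2]+2\sum_t\mathbb E\Big[Z_t\sum_{t'>t}Z_{t'}\Big]\le(\tfrac12\alpha_{i+1}+\phi_i)q+2\phi_iq=\alpha_iq.\qquad\square$$

**THEOREM 3.5.** *For every level function and every $S\subseteq V$, we have $\mathbb E[Y(S)]=\mu(S)$. Each node $v$ labels $2^{\lambda(v)}\mu(v)$ visits in expectation. If $\lambda$ is valid of depth $j$, then this number is at most $4$, and*
$$\mathrm{Var}[Y(S)]\le(3\kappa j+1)\max\{\mu(S),2^{-j}\}^2 .$$

PROOF. The estimate $Y(S)$ is the score of Explore$(r,0)$, and $q_0(r,\{r\})=\mu(S)$. Lemma 3.4 gives the mean.

A marked node is never visited, so every visit to $v\in V$ is $\{v\}$-first. The number of these visits is thus $2^{\lambda(v)}Y(\{v\})$. Its mean is $2^{\lambda(v)}\mu(v)$, which is at most $4$ by (1). The root is visited exactly once.

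For $i<j$, condition (2) gives $\mu(z)\ge2^{-i}$ for all $z\in H_i$. Lemma 3.3 then gives $2^{-i}\phi_i\le\kappa\mu(S)$. Unrolling (4),
$$\alpha_0=2^{-j}+3\sum_{i<j}2^{-i}\phi_i\le2^{-j}+3\kappa j\,\mu(S).$$
Finally, $\mathrm{Var}[Y(S)]\le\mathbb E[Y(S)^2]\le\alpha_0\mu(S)$. □

### 3.3. Efficient Generation of Trees

Taken literally, Algorithm 1 draws $T_x$ exactly $2^{j-\lambda(x)}$ times for each visit to $x$. Most of these draws have no effect, and we will generate only those that can have one. The next lemma is used to count them.

**LEMMA 3.6.** *For every $y\in V$,*
$$\sum_{x\in V^+}w(y,x)\mu(x)\le\Big(1+\sum_{x\in V^+}w(y,x)\Big)\mu(y).$$

PROOF. Generate $R$ by an ordinary reverse search, which draws $T_x$ for one discovered node $x$ at a time. Let $\mathcal D_x$ be the event that the search comes to draw $T_x$ while $y$ is still undiscovered. Given $\mathcal D_x$, this draw discovers $y$ with probability $w(y,x)$. Since $y$ is discovered at most once,
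$$\sum_xw(y,x)\Pr[\mathcal D_x]=\mu(y).$$
If $x\in R$, then $\mathcal D_x$ occurs or $y\in R$. Hence $\mu(x)\le\Pr[\mathcal D_x]+\mu(y)$. Multiply by $w(y,x)$ and sum over $x$. □

**LEMMA 3.7.** *There is an absolute constant $c_0$ with the following property. In the IC or LT model, let $\lambda$ be valid of depth $j\le J$. After $O(m+nJ)$ preparation, each tree can be generated in expected time at most $c_0(n+W)J$.*

PROOF. *Draws that matter.* Consider a visit to $x$, and let $\ell=\lambda(x)$. It is followed by Twice$(x,\ell+1)$. Through line 4, this call unfolds into a binary tree of calls with first argument $x$, with $2^{j-\ell}$ draws of $T_x$ at the leaves. Index each draw by its choices, trial or kept, at the levels $\ell+1,\dots,j$.

Call the all-kept draw the *main* draw. The *rank* of any other draw is the largest level at which its choice is trial. For $\ell<i\le j$, there are $2^{i-\ell-1}$ draws of rank $i$.

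A draw of rank $i$ is seen only by loops of levels $j,j-1,\dots,i$, and is then discarded. Replacing it by its intersection with $L_i$ therefore does not change the output. Make this replacement, and leave the main draw intact. A call of the binary tree whose draws are now all empty creates no visit and returns an empty list, so it can be skipped.

*Preparation.* Bucket-sort each list of in-neighbors by decreasing level. The in-neighbors of $x$ in $L_i$ then form a prefix. Store the end of this prefix and the number $\rho_{x,i}=\Pr[T_x\cap L_i\ne\emptyset]$. Over each list, build a balanced binary tree that stores, for every subtree, the probability that it contains a live edge. All of this takes time $O(m+nJ)$.

By descending this tree, we can sample the first live edge of any interval of the list in time $O(\log n)$, with or without conditioning on its existence. For an LT node, and for $r$, there is no other live edge. For an IC node, we repeat on the rest of the interval without conditioning.

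*Generation.* The draws that belong to a visit are independent of the past, so we generate them when the visit is created. First generate the main draw. The draws of rank $i$ are nonempty independently with probability $\rho_{x,i}$. For each rank, we jump from one nonempty draw to the next with a geometric variable, a standard device (used for RIS by Guo et al. [2020]). We sample the contents of each such draw conditioned on being nonempty, and store its index in a binary trie. The recursion follows the trie and skips the other calls.

Call the elements of the generated draws *entries*. Generation costs $O(J)$ per visit and per entry. Every executed call lies above a main draw or a nonempty draw in its binary tree, and each draw has $O(J)$ calls above it. Each return lowers the level by one, so an entry passes through at most $j+1$ lists $F$. Each list is scanned once from left to right. The total time is therefore $O(J)$ times the number of visits and entries.

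*Counting.* By Theorem 3.5, the expected number of visits is at most $4n+1$. For one visit to $x$, a node $y$ may appear in the main draw and in the draws of rank at most $\lambda(y)$. There are $\max\{1,2^{\lambda(y)-\lambda(x)}\}$ such draws, and each contains $y$ with probability $w(y,x)$. The expected number of entries is thus at most
$$\sum_{x\in V^+}\sum_{y\in V}w(y,x)\,\mu(x)\big(2^{\lambda(x)}+2^{\lambda(y)}\big).$$
The weights, including those into $r$, sum to $W+1$. By (1), the terms with $2^{\lambda(x)}$ sum to at most $4(W+1)$. By Lemma 3.6 and (1), the terms with $2^{\lambda(y)}$ sum to at most $4(n+W+1)$. □

## 4. LION ORACLE FOR ARBITRARY SEED SETS

The sampler needs levels that reflect the very influences we wish to estimate. LION finds them one level at a time, because trees of depth $j$ are accurate enough to decide which nodes belong at level $j+1$. Algorithm 2 combines trees by a median of means. Its cutoffs make all time and space bounds hold in the worst case.

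**ALGORITHM 2: Sketch$(\lambda,\epsilon,\delta)$**

```
1  K ← ⌈16(3κJ+1)/ε²⌉;  g ← the least odd integer ≥ 8 ln(1/δ)
2  Carry out the preparation of Lemma 3.7
3  Generate g independent groups, each of K independent Split-RIS trees.
   Abandon a group as soon as it uses more than 16·c₀·K(n+W)J steps
   or creates more than 16K(4n+1) visits

   Query(S):
4    A group answers 0 if it was abandoned or has more than 64K|S| visits
     with labels in S. Otherwise it answers the mean of Y(S) over its trees
5    return the median μ̂(S) of the g answers
```

**ALGORITHM 3: LION**

```
Input:  a network, benefits b, parameters ε and δ, an integer J ≥ log₂ n

1  λ(v) ← 0 for all v
2  for j = 0, ..., J−1 do
3      Build Sketch(λ, 1/8, δ/(2nJ)), with λ regarded as having depth j
4      Query μ̂(v) for all v ∈ V with λ(v) = j
5      For each such v with μ̂(v) < 1.5·2^(−j), set λ(v) ← j+1
6  Build Sketch(λ, ε, δ/2), with λ of depth J; answer a query S by B·μ̂(S)
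```

Each sketch uses fresh randomness.

### 4.1. Approximation Guarantees

**Roadmap.** Lemma 4.1 shows that valid levels give accurate estimates. Lemma 4.2 shows that accurate estimates give valid levels of the next depth. Theorem 4.3 combines the two.

**LEMMA 4.1.** *If $\lambda$ is valid of depth $j\le J$, then for each fixed $S\subseteq V$ the answer of Sketch$(\lambda,\epsilon,\delta)$ satisfies*
$$\Pr\big[|\hat\mu(S)-\mu(S)|>\epsilon\max\{\mu(S),2^{-j}\}\big]\le\delta .$$

PROOF. Consider one group, and imagine that all its trees are completed. By Theorem 3.5 and Chebyshev's inequality, their mean violates the error bound with probability at most $1/16$. By Lemma 3.7, Theorem 3.5 and Markov's inequality, each of the three cutoffs is exceeded with probability at most $1/16$. So the group's answer violates the bound with probability at most $1/4$.

The median violates the bound only if at least half of the groups do. By Hoeffding's inequality, this has probability at most $e^{-g/8}\le\delta$. □

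**LEMMA 4.2.** *With probability at least $1-\delta/2$, the level function in line 6 of Algorithm 3 is valid of depth $J$.*

PROOF. The zero function is valid of depth $0$. Suppose that $\lambda$ is valid of depth $j$ when iteration $j$ starts. Every node $v$ queried in line 4 has $\mu(v)\le4\cdot2^{-j}$. By Lemma 4.1 and a union bound, with conditional probability at least $1-\delta/(2J)$, all these nodes satisfy
$$|\hat\mu(v)-\mu(v)|\le\tfrac12\cdot2^{-j}.$$
In that event, a node that moves to level $j+1$ has $\mu(v)\le2\cdot2^{-j}=4\cdot2^{-(j+1)}$. A queried node that stays has $\mu(v)\ge2^{-j}$. The root and the nodes of lower levels continue to satisfy (1) and (2). So the new function is valid of depth $j+1$. A union bound over the $J$ iterations finishes the proof. □

**THEOREM 4.3 (APPROXIMATION GUARANTEE).** *In the IC or LT model, for each fixed $S\subseteq V$, the answer of LION satisfies*
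$$|\hat{\mathbb I}(S)-\mathbb I(S)|\le\epsilon\max\{\mathbb I(S),\,2^{-J}B\}$$
*with probability at least $1-\delta$. In particular, for unit benefits and $J=\lceil\log_2n\rceil$, LION is an $(\epsilon,\delta)$-oracle.*

PROOF. Combine Lemma 4.2 with Lemma 4.1 for the final sketch, and multiply by $B$. For unit benefits, a nonempty $S$ has $\mathbb I(S)\ge1\ge2^{-J}B$. The empty set receives the answer $0$. □

### 4.2. Complexity Analysis

**Time complexity.** Put $\Gamma=J\epsilon^{-2}\log n\,\log(2/\delta)$. The final sketch contains $Kg=O(\Gamma)$ trees.

**THEOREM 4.4.** *In the IC or LT model, LION is built in time*
$$O\big(mJ+(n+W)\,J^2\,(J+\epsilon^{-2})\log n\,\log(nJ/\delta)\big).$$
*The finished oracle occupies $O(n\Gamma)$ words. It answers a nonempty query $S$ in time $O(|S|\,\Gamma\log n)$, and all $n$ prefixes of an order together in time $O(n\Gamma)$. For $J=\lceil\log_2n\rceil$, the construction time is $\tilde O(m+(n+W)\epsilon^{-2})$ and $\Gamma=\tilde O(\epsilon^{-2})$.*

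PROOF. *Construction.* Because of the cutoffs, a sketch costs $O(m+nJ+Kg(n+W)J)$, whether or not its levels are valid. Each of the $J$ sketches in the loop has $Kg=O(J\log n\log(nJ/\delta))$. Its singleton queries are answered by counting visits, within the same bound. Adding the cost of the final sketch gives the stated time. Only the final sketch is kept, and it has $O(nKg)$ visits.

*One query.* Number the visits of each group in preorder, and store with each visit the interval of numbers in its subtree. For each group and node, store the sorted list of that node's visits and its length. To answer $S$, add up the lengths to test the cutoff. If it is not exceeded, merge the $|S|$ lists in time $O(K|S|\log n)$. The $S$-first visits are those whose intervals are maximal under inclusion, and one scan finds them.

*All prefixes.* Let $\mathrm{pos}(a)$ be the position in the order of the label of a visit $a$, with position $n+1$ for the root. For any other visit $a$, let $\mathrm{up}(a)$ be the least position among its proper ancestors. One traversal computes these numbers. The visit $a$ is $S^{(k)}$-first exactly when
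$$\mathrm{pos}(a)\le k<\mathrm{up}(a).$$
Each visit therefore adds its weight to an interval of values of $k$. A difference array gives all $n$ means of a group in time $O(nK)$. The counts needed for the cutoff are prefix sums, and the $n$ medians take time $O(ng)$. □

**COROLLARY 4.5.** *Consider the IC or LT model with unit benefits, and let an order of $V$ be given. In time $\tilde O(m+(n+W)\epsilon^{-2})$ we can estimate the influence of every node and the whole spectrum of the order. With probability at least $1-\delta$, all the estimates have relative error at most $\epsilon$.*

PROOF. Run LION with $J=\lceil\log_2n\rceil$ and failure parameter $\delta/(2n)$, and take a union bound. □

**Space complexity.** In the IC model, the size of the oracle is optimal up to logarithmic factors in the range below, and the restriction to fixed queries is necessary for that size. The proof is a standard reconstruction argument. The use of Hadamard queries follows Dwork and Yekhanin [2008].

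**PROPOSITION 4.6.** *Consider IC networks on $n$ nodes with unit benefits, and let $\epsilon\le1/128$. The following bounds hold in the worst case for structures that answer without access to the network.*

*(i) An $(\epsilon,n^{-2})$-oracle needs $\Omega(n\min\{\epsilon^{-2},n\})$ bits.*

*(ii) A structure that, with probability at least $1/2$, has relative error at most $\epsilon$ on all seed sets at once needs $\Omega(n^2)$ bits.*

PROOF. Take $d\le n/2$ target nodes and $n-d$ source nodes. By the Gilbert–Varshamov bound, there is a family $\mathcal C$ of $2^{\Omega(d)}$ sets of targets whose pairwise symmetric differences have more than $d/16$ elements. Give each source $u$ edges of weight $1$ to some set $C_u\in\mathcal C$. This defines $2^{\Omega(nd)}$ networks. A structure from which each of them can be recovered with probability at least $1/2$ needs $\Omega(nd)$ bits.

For a set $U$ of targets,
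$$\mathbb I(\{u\}\cup U)=1+|U|+|C_u\setminus U|\le2d .$$
A correct answer thus determines $|C_u\setminus U|$ to within $2\epsilon d$.

For (i), let $d$ be the largest power of two that is at most $\min\{n/2,(32\epsilon)^{-2}\}$. For each source and each row of a $d\times d$ Hadamard matrix, query the two sets $U$ on which the row is positive and negative. These are fewer than $n^2/2+1$ queries, so all answers are correct with probability at least $1/2$. They determine the inner product of each row with the indicator vector of $C_u$ to within $4\epsilon d$. By Parseval's identity, two sets consistent with the answers differ in at most $(8\epsilon d)^2\le d/16$ elements. So $C_u$ is determined.

For (ii), let $d=\lfloor n/2\rfloor$. Two distinct sets of $\mathcal C$ can be named $C$ and $C'$ so that $|C\setminus C'|>d/32\ge4\epsilon d$. The query with $U=C'$ distinguishes them. So correct answers to all queries determine every $C_u$. □

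### 4.3. Extension to two-terminal reliability

In the IC model, $\mathrm{Rel}(v,t)=\Pr[v\leadsto t]$ is the two-terminal reliability of a directed graph with independent edges.

**COROLLARY 4.7.** *Let a terminal $t$ and a threshold $p\in(0,1)$ be given, with $\log(1/p)\le(\log n)^{O(1)}$. In time $\tilde O(m+(n+W)\epsilon^{-2})$ we can estimate $\mathrm{Rel}(v,t)$ for all nodes $v$. With probability at least $1-\delta$, every estimate has error at most $\epsilon\max\{\mathrm{Rel}(v,t),p\}$.*

PROOF. Give $t$ benefit $1$ and all other nodes benefit $0$. Then $B=1$ and $\mathbb I(\{v\})=\mathrm{Rel}(v,t)$. Apply Theorems 4.3 and 4.4 with $J=\lceil\log_2\max\{n,1/p\}\rceil$ and failure parameter $\delta/n$. □

For reliabilities above such a threshold, this removes the factor $n$ from the second term of the bound $\tilde O(m+n(n+W)\epsilon^{-2})$ of Feng et al. [2026]. Their algorithm needs no threshold, and its bound remains better than ours for exponentially small reliabilities.

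## 5. CONCLUSION

We have shown that, in the IC and LT models, near-linear preprocessing suffices to estimate the influence of any fixed seed set with small relative error. This gives the influences of all nodes, and the spectrum of any given order, in near-linear time. The proof rests on two facts: a cascade rarely reaches a node much stronger than its seed set, and repeating only the weak parts of a reverse search adds just $O(\log n)$ to the relative variance per level.

The results are theoretical. We have not implemented LION, and we have not optimized its constants or logarithmic factors. Our proofs do not cover cascades with deadlines, or threshold models without a live-edge description. Whether they admit similar oracles is a natural next question.

## REFERENCES

A. Blanc-Renaudie. 2026. Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502.

C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing social influence in nearly optimal time. In *SODA*.

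W. Chen, C. Wang, and Y. Wang. 2010a. Scalable influence maximization for prevalent viral marketing in large-scale social networks. In *KDD*.

W. Chen, Y. Yuan, and L. Zhang. 2010b. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*.

E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. 2014. Sketch-based influence maximization and computation: Scaling up with guarantees. In *CIKM*.

P. Dagum, R. Karp, M. Luby, and S. Ross. 2000. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.* 29, 5.

C. Dwork and S. Yekhanin. 2008. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*.

W. Feng, Y. Fu, and H. Guo. 2026. Approximating two-terminal network reliability. arXiv:2608.02523, revised version.

N. Gladkov. 2024. Percolation inequalities and decision trees. arXiv preprint.

J.-B. Gouéré. 2026. On the proof of the Kozma-Nitzan conjecture. arXiv:2610.30063.

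Q. Guo, S. Wang, Z. Wei, and M. Chen. 2020. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. In *SIGMOD*.

H. Kahn and T. E. Harris. 1951. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series* 12.

D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*.

G. Kozma and S. Nitzan. 2024. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397.

B. Lucier, J. Oren, and Y. Singer. 2015. Influence at scale: Distributed computation of complex contagion in networks. In *KDD*.

H. T. Nguyen, P. Ghosh, M. L. Mayo, and T. N. Dinh. 2017a. Social influence spectrum at scale: Near-optimal solutions for multiple budgets at once. *ACM Trans. Inf. Syst.*

H. T. Nguyen, T. P. Nguyen, T. N. Vu, and T. N. Dinh. 2017b. Outward influence and cascade size estimation in billion-scale networks. In *SIGMETRICS*.

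H. T. Nguyen, T. P. Nguyen, N. Phan, and T. N. Dinh. 2017c. Importance sketching of influence dynamics in billion-scale networks. arXiv:1709.03565.

G. Sadeh, E. Cohen, and H. Kaplan. 2020. Sample complexity bounds for influence maximization. In *ITCS*.

S. Seddighin. 2026. Maximizing social influence in almost linear time. arXiv:2609.36236.

F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. 2026. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241.

Y. Tang, X. Xiao, and Y. Shi. 2014. Influence maximization: Near-optimal time complexity meets practical efficiency. In *SIGMOD*.

Y. Tang, Y. Shi, and X. Xiao. 2015. Influence maximization in near-linear time: A martingale approach. In *SIGMOD*.

L. G. Valiant and V. V. Vazirani. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.

M. Villén-Altamirano and J. Villén-Altamirano. 1991. RESTART: A method for accelerating rare event simulations. In *13th International Teletraffic Congress*.

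Z. Zhang. 2026. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.
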